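\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\up}{\overline{\sigma}}
\allowdisplaybreaks

\begin{document}

\title[Bayesian estimation for a time-inhomogeneous diffusion]{Optimal non-parametric Bayesian estimation for a time-inhomogeneous isotropic diffusion with a rough dispersion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

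\subjclass[2020]{Primary: 62G20, Secondary: 62M05}
\keywords{Dispersion coefficient; High-frequency data; Measurable coefficients; Minimax rate; Posterior contraction; Time-inhomogeneous diffusion}

\begin{abstract}
One path of a diffusion in $\R^d$ is observed at high frequency on a fixed time interval. Its dispersion coefficient is scalar, bounded, bounded away from zero, H\"older continuous in time, and merely measurable in the state. We prove a general contraction theorem, in the $L_2$-norm along the path, for the posterior based on the exact likelihood. One fixed prior is consistent at every such coefficient and attains the minimax rate on all anisotropic H\"older balls of such coefficients. We determine this rate. Apart from a logarithmic gain, it depends only on the two roughest directions, with time counted twice.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

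Let $W$ be a standard Brownian motion in $\R^d$, $d\geq1$, and let $X$ solve
\begin{equation}
\label{sde}
dX_t=\sigma(t,X_t)\,dW_t,\quad X_0=0,\quad t\in[0,1].
\end{equation}
The dispersion coefficient $\sigma$ is a real-valued function, bounded and bounded away from zero. For $d=1$ this is the local volatility model. For $d\geq2$ it describes isotropic diffusion in a medium that varies in space and time. We write $\pr_\sigma$ for the law of $X$ and $p_\sigma(s,x;t,y)$ for its transition density.

The data are $X^{(n)}=(X_{t_1},\ldots,X_{t_n})$, where $t_i=i/n$, and they are generated by an unknown coefficient $\sigma_0$. The likelihood and the posterior corresponding to a prior $\Pi$ are
\begin{equation*}
L_n(\sigma)=\prod_{i=1}^n p_\sigma(t_{i-1},X_{t_{i-1}};t_i,X_{t_i}),\qquad
\Pi(A|X^{(n)})=\frac{\int_AL_n(\sigma)\Pi(d\sigma)}{\int L_n(\sigma)\Pi(d\sigma)}.
\end{equation*}
Only the values of $\sigma$ on the graph of $X$ drive the path. We therefore measure errors in the random seminorm
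\begin{equation*}
\|f\|_X=\Big(\int_0^1f(t,X_t)^2dt\Big)^{1/2}.
\end{equation*}
If $f$ depends on time only, this is the usual $L_2$-norm.

The Bayesian study of this sampling scheme was started by \cite{gs14}. They proved posterior consistency for $d=1$ and a Lipschitz coefficient that depends on time only. Rates for time-dependent coefficients were obtained in \cite{gs16} and \cite{gmss}. All three papers work with a likelihood that is a product of Gaussian densities. For state-dependent coefficients the likelihood is not explicit, and the Bayesian theory known to us relies on ergodicity; see \cite{ns} for low-frequency data and \cite{abraham} for the drift. The closest result is due to \cite{hr}. They obtain the minimax contraction rate $n^{-s/(2s+d)}$ for the scalar diffusivity of a stationary, time-homogeneous, reflected diffusion. The time horizon there tends to infinity, and the smoothness $s$ must exceed at least $4+d/2$.

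Frequentist estimators on a fixed horizon have been studied for regular, time-homogeneous coefficients by, among others, \cite{fz}, \cite{brugiere}, \cite{hoffmann}, \cite{chorowski} and \cite{ella}. Coefficients that depend on both time and state are usually given a semi-parametric form, as in \cite{fan}. For a one-dimensional coefficient with two known values, \cite{br} show that the exact likelihood locates the threshold between them at rate $1/n$, although a typical increment is of size $n^{-1/2}$.

We treat \eqref{sde} in every dimension, assuming H\"older continuity in time and no regularity at all in the state variable. First we show that the posterior contracts under prior mass and entropy conditions of the kind familiar from regression, with all distances taken along the path. Next we construct a single prior that is consistent at every coefficient of this class. If $\sigma_0$ has H\"older smoothness $\alpha$ in time and $\beta_1\leq\cdots\leq\beta_d$ in the state coordinates, the same prior contracts at the rate
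\begin{equation}
\label{gamma}
n^{-1/(2+\gamma)},\qquad \gamma=\frac1{\min(\beta_1,2\alpha)}+\frac1{\min(\beta_2,2\alpha)},
\end{equation}
where $\beta_l=\infty$ for $l>d$. If $\beta_2<\min(\beta_3,2\alpha)$, then $n$ is replaced by $n\log n$. Finally, we prove that no estimator does better. There is no lower threshold on any of the smoothness indices. In every dimension the result includes a range of indices in which the posterior must resolve features of $\sigma_0$ that are much finer than one increment of $X$.

Section \ref{main} states the theorems, and Section \ref{prior} gives examples of priors. Section \ref{discussion} comments on the method and its limits. The theorems are proved in Section \ref{proofs}, using estimates on transition densities and likelihood ratios from the Appendix.

\section{Results}
\label{main}

We begin with the parameter set.

\begin{defin}
\label{classX}
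Fix $0<\kappa<K<\infty$ and $\lambda\in(0,1]$. For a function $f$ on $[0,1]\times\R^d$ put
\begin{equation*}
\omega_n(f)=\sup\Big\{\frac{|f(t,x)-f(s,x)|}{(n|t-s|)^\lambda}:x\in\R^d,\ 0<|t-s|\leq\frac1n\Big\}.
\end{equation*}
Let $\cX$ be the set of Borel functions $\sigma:[0,1]\times\R^d\to[\kappa,K]$ with $\omega_1(\sigma)<\infty$.
\end{defin}

\begin{rem}
The number $\omega_n(f)$ measures the variation of $f$ over one sampling interval. We have $\omega_n(f)\leq n^{-\lambda}\omega_1(f)$, and $\omega_n(f)\leq M/n$ if $f$ is $M$-Lipschitz in time. By Lemma \ref{freeze}, for $\sigma\in\cX$ equation \eqref{sde} has a weak solution that is unique in law and has a positive transition density. Priors are defined on a $\sigma$-field that makes $\sigma(t,x)$ and $p_\sigma$ jointly measurable in $\sigma$ and their arguments. For priors with countable support this is no restriction. \qed
\end{rem}

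A \emph{bracket} $[\lo,\up]$ is the set of functions $\sigma$ with $\lo\leq\sigma\leq\up$ everywhere. Its \emph{width} is the random number $\|\up-\lo\|_X$. In the next assumption the prior may depend on $n$.

\begin{assump}
\label{standing}
Let $\eps_n\to0$, $n\eps_n^2\to\infty$ and $\cX_n=\{\sigma\in\cX:\omega_n(\sigma)\leq\eps_n\}$. There are constants $B\geq1$ and $C_0$ and measurable sets $\mathcal S_n\subset\cX_n$ such that, for large $n$, $\sigma_0\in\cX_n$ and
\begin{enumerate}[(a)]
\item with $\pr_{\sigma_0}$-probability tending to one,
\begin{equation*}
\Pi(\sigma\in\cX_n:\|\sigma-\sigma_0\|_X\leq\eps_n)\geq e^{-n\eps_n^2};
\end{equation*}
\item $\Pi(\cX\setminus\mathcal S_n)\leq e^{-C_0n\eps_n^2}$;
\item there are at most $e^{Bn\eps_n^2}$ non-random measurable sets $A_j\subset\cX_n$, each contained in a non-random bracket $[\lo_j,\up_j]$ with $\lo_j,\up_j\in\cX_n$, such that with $\pr_{\sigma_0}$-probability tending to one, $\mathcal S_n$ is covered by those $A_j$ whose bracket has width at most $B\eps_n$.
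\end{enumerate}
\end{assump}

\begin{thm}
\label{general}
There is a constant $C_0=C_0(d,\kappa,K,\lambda)$ with the following property. If Assumption \ref{standing} holds with this $C_0$, then for some $M=M(d,\kappa,K,\lambda,B)$,
\begin{equation*}
\pr_{\sigma_0}\Big(\Pi(\|\sigma-\sigma_0\|_X>M\eps_n\,|\,X^{(n)})\leq e^{-n\eps_n^2}\Big)\to1.
\end{equation*}
The convergence is uniform over any set of $\sigma_0$ on which the assumption holds uniformly.
\end{thm}

The prior mass condition and the conclusion use the same norm. Neither the truth nor the draws from the prior need be continuous in $x$.

We now turn to optimal rates.

\begin{defin}
\label{holder}
For $0<s<\infty$, call $f:\R\to\R$ \emph{$(s,L)$-H\"older} if its derivative of order $j=\lceil s\rceil-1$ satisfies $|f^{(j)}(u)-f^{(j)}(v)|\leq L|u-v|^{s-j}$. Call it $(\infty,L)$-H\"older if it is constant.

Let $L>0$ and let $\alpha$ and $\beta_1\leq\cdots\leq\beta_d$ lie in $(0,\infty]$, not all infinite. The ball $\cH=\cH(\alpha,\beta,L)$ consists of the restrictions to $[0,1]\times\R^d$ of the functions $\sigma:\R^{1+d}\to[\kappa,K]$ that are $(\alpha,L)$-H\"older in $t$ and $(\beta_l,L)$-H\"older in $x_l$, for all values of the other variables.
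\end{defin}

Put $\beta_l=\infty$ for $l>d$, define $\gamma>0$ by \eqref{gamma}, and let
\begin{equation*}
\eps_n^*=\begin{cases}(n\log n)^{-1/(2+\gamma)}&\text{if }\beta_2<\min(\beta_3,2\alpha),\\ n^{-1/(2+\gamma)}&\text{otherwise.}\end{cases}
\end{equation*}

\begin{thm}
\label{adaptive}
The prior $\Pi$ of Section \ref{splines}, which depends only on $d,\kappa$ and $K$, has the following properties.
\begin{enumerate}[(i)]
\item For every $\lambda\in(0,1]$, $\sigma_0\in\cX$ and $\eps>0$, we have $\Pi(\|\sigma-\sigma_0\|_X>\eps\,|\,X^{(n)})\to0$ in $\pr_{\sigma_0}$-probability.
\item For every ball $\cH$ and every $M_n\to\infty$,
\begin{equation*}
\sup_{\sigma_0\in\cH}\E_{\sigma_0}\Pi(\|\sigma-\sigma_0\|_X>M_n\eps_n^*\,|\,X^{(n)})\to0.
\end{equation*}
The posterior mean $\hat\sigma_n$ satisfies $\sup_{\sigma_0\in\cH}\pr_{\sigma_0}(\|\hat\sigma_n-\sigma_0\|_X>M_n\eps_n^*)\to0$.
\end{enumerate}
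\end{thm}

\begin{thm}
\label{lower}
For every ball $\cH$ there is a constant $c>0$ such that
\begin{equation*}
\liminf_{n\to\infty}\inf_{\hat\sigma}\sup_{\sigma_0\in\cH}\pr_{\sigma_0}(\|\hat\sigma-\sigma_0\|_X\geq c\eps_n^*)>0,
\end{equation*}
where the infimum is over all measurable functions $\hat\sigma$ of $(t,x)$ and $X^{(n)}$.
\end{thm}

To read the rate, list the numbers $2\alpha,2\alpha,\beta_1,\ldots,\beta_d$. Then $\gamma$ is the sum of the reciprocals of the two smallest. Some special cases, each valid for all $s>0$, are as follows.
\begin{center}
\begin{tabular}{lll}
coefficient & dimension & $\eps_n^*$\\ \hline
$s$-smooth in $t$, constant in $x$ & any $d$ & $n^{-s/(2s+1)}$\\
$s$-smooth in $x_1$, constant in all else & any $d$ & $n^{-s/(2s+1)}$\\
$s$-smooth in $(t,x)$ & $d=1$ & $n^{-s/(2s+3/2)}$\\
$s$-smooth in $(t,x)$ & $d=2$ & $(n\log n)^{-s/(2s+2)}$\\
$s$-smooth in $(t,x)$ & $d\geq3$ & $n^{-s/(2s+2)}$
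\end{tabular}
\end{center}
The number $3/2$ is the dimension of the Brownian graph \citep{taylor}. The logarithm is the one in the range of a planar random walk \citep{de}.

\begin{rem}
\label{subgrid}
Let $b=\min(\beta_2,2\alpha)$. If $\beta_1<1/(2+1/b)$, then $\eps_n^*$ is polynomially smaller than $n^{-\beta_1/2}$. This is more accuracy than the conditional variance of an increment can deliver.

Indeed, take $\kappa<s<K$ and $\sigma^{-2}(x)=s^{-2}(1+\delta\cos\xi x_1)$. The function $f(x)=x_1^2-2\delta\xi^{-2}\cos\xi x_1$ solves $\frac12\sigma^2\Delta f=s^2$. By It\^o's formula,
\begin{equation*}
\Big|\frac nd\,\E_\sigma\big(|X_{t_i}-X_{t_{i-1}}|^2\,\big|\,X_{t_{i-1}}=x\big)-s^2\Big|\leq4\delta n\xi^{-2}.
\end{equation*}
Let $\xi$ be a large multiple of $\sqrt n$ and $\delta$ a small multiple of $\xi^{-\beta_1}$. Then $\sigma\in\cH$, and the conditional variance misses an oscillation of $\sigma^2$ of order $n^{-\beta_1/2}$. That variance is the target of kernel smoothers of squared increments and of the Euler pseudo-likelihood. \qed
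\end{rem}

\begin{rem}
Theorems \ref{general} and \ref{adaptive} remain true, with the same posterior, if the equation generating the data also has an unknown bounded progressively measurable drift. By Girsanov's theorem the law of $X$ then has a density with respect to $\pr_{\sigma_0}$ that is bounded in $L_2$. \qed
\end{rem}

\section{Examples of priors}
\label{prior}

\subsection{An adaptive prior}
\label{splines}
Write $z=(z_0,\ldots,z_d)=(t,x)$. Let $b_r$ be the cardinal B-spline of order $r\geq2$, with support $[0,r]$. For $\nu\in\{0,1,\ldots\}^{1+d}$ and $k\in\Z^{1+d}$ put
\begin{equation*}
B_{r,\nu,k}(z)=\prod_{l=0}^db_r(2^{\nu_l}z_l-k_l).
\end{equation*}
A \emph{cluster} is a finite set $\mathcal A\subset\Z^{1+d}$ that contains $0$ and is connected when points at supremum distance one are joined. A \emph{layer} is an expression
\begin{equation*}
f=2^{-j}\sum_{k\in\mathcal A}u_kB_{r,\nu,k},\qquad j\in\{0,1,\ldots\},\quad u_k\in\{-1,0,1\},
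\end{equation*}
in which $\mathcal A$ is a cluster. Its \emph{length} is
\begin{equation*}
\ell(f)=j+r+2^{\nu_0}+\nu_1+\cdots+\nu_d+|\mathcal A|.
\end{equation*}
A \emph{configuration} is a finite sequence $(f_1,\ldots,f_N)$ of layers, possibly empty. It has length $\ell=\sum_i\ell(f_i)$ and defines the coefficient
\begin{equation*}
\sigma=\min\{K,\max\{\kappa,f_1+\cdots+f_N\}\}.
\end{equation*}
This coefficient is $2\ell$-Lipschitz in time.

A cluster with $N$ points is traced out by a walk of at most $2N$ steps around a spanning tree. Hence there are at most $C(d)^\ell$ layers of length $\ell$. We can therefore fix $\Lambda=\Lambda(d)$ such that the sum of $e^{-(\Lambda-1)\ell(f)}$ over all layers is at most $1/2$. The corresponding sum over all configurations is then at most $2$. Our prior is the law of $\sigma$ when a configuration is drawn with probability proportional to $e^{-\Lambda\ell}$.

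Weighting by description length goes back to \cite{bc}. The point of using clusters is that the graph of a continuous path is connected, so describing where it lies costs only a constant per cell.

\subsection{Equicontinuous classes}
Let $\Pi$ be carried by an equicontinuous subset of $\cX$ on which $\omega_1$ is bounded. Let $\sigma_0$ be in its support for locally uniform convergence. Given $\eps$ and $R$, the Arzel\`a--Ascoli theorem provides finitely many brackets covering the class, whose ends differ by at most $\eps$ where $|x|\leq R$ and equal $\kappa$ and $K$ elsewhere. The path is bounded, so Assumption \ref{standing} holds for some $\eps_n$ tending to zero slowly enough. The support condition alone thus gives consistency. The theorem of \cite{gs14} is a special case.

\subsection{An unknown interface}
Let $\sigma(x)=s_+$ if $\langle w,x\rangle\geq b$ and $\sigma(x)=s_-$ otherwise. Put the uniform prior on $(s_-,s_+,w,b)\in[\kappa,K]^2\times S^{d-1}\times[-1,1]$, and let $\sigma_0$ be of this form.

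Split the parameter set into $O(n^{2(d+2)})$ pieces of diameter at most $n^{-2}$ and prior mass at least $cn^{-2(d+2)}$. Each piece lies in a bracket whose ends differ by $O(n^{-2})$ on $\{|x|\leq\log n\}$, except on a slab of thickness $v=O(n^{-2}\log n)$. By the Gaussian bound \eqref{gauss} below, the time $T$ spent in such a slab has mean at most $Cv$ from any starting point. Khas'minskii's lemma then gives $\E e^{cT/v}\leq2$. By a union bound, all widths are $O(n^{-1}\log n)$ with probability tending to one. Theorem \ref{general} yields the contraction rate $(\log n/n)^{1/2}$ in every dimension. This is a multivariate relative of the model of \cite{br}, with unknown levels.

\section{Discussion}
\label{discussion}

The usual analysis of high-frequency data replaces the transition density by a Gaussian one and controls the error through derivatives of $\sigma$. Here there are no derivatives, and the transition density has the same discontinuities as $\sigma$. We freeze time only, in the manner of \cite{tanabe}, and keep the state dependence intact. The frozen process is reversible with respect to $\sigma^{-2}(x)dx$. Detailed balance then expresses $\sigma(x)/\sigma(y)$ through the transition density, however close $x$ and $y$ are. This is the source of the fine resolution described in Remark \ref{subgrid}.

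The estimates rest on an inequality of the type introduced by \cite{ly}, which we derive from Gaussian bounds alone (Lemma \ref{liyau}). They hold on single sampling intervals, and exponential supermartingales add them up along the path. No ergodicity is needed.

As in \cite{gs14}, we bound the numerator and the denominator of the posterior directly, without constructing tests. That paper doubted that the martingale method of \cite{walker} could be adapted to this sampling scheme. It can, if $n$ is held fixed and the martingale runs along the observation times. Assumption \ref{standing} is modelled on the conditions of \cite{ggv}. That a posterior can exploit the low dimension of the design is known in regression; see \cite{yd}.

Three limitations should be stated. First, we do not treat coefficients that are merely measurable in time. Second, the prior of Section \ref{splines} is built for sharp rates, and we do not address computation. Third, for $d\geq2$ the coefficient is scalar, and the central Lemma \ref{hellower} is false for general matrices. To see this, let
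\begin{equation*}
dX^1=dW^1,\qquad dX^2=(1+\tfrac12\cos\xi X^1)^{1/2}dW^2.
\end{equation*}
Given the path of $X^1$, a unit increment of $X^2$ is normal with variance $1+\frac12\int_0^1\cos(\xi X^1_t)dt$. This tends to one in $L_2$ as $\xi\to\infty$. So the transition law approaches the Brownian one in Hellinger distance, while the coefficients stay apart.

\section{Proofs}
\label{proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\kappa,K,\lambda$ and may change from line to line. We write $R_n(\sigma)=L_n(\sigma)/L_n(\sigma_0)$, and $\phi_a$ for the $N(0,aI_d)$ density.

\begin{proof}[Proof of Theorem \ref{general}]
We apply Lemma \ref{likelihood} with $\omega=\eps_n$.

\emph{The denominator.} Let
\begin{equation*}
\mathcal B=\{\sigma\in\cX_n:-\log R_n(\sigma)>C(n\|\sigma-\sigma_0\|_X^2+2n\eps_n^2)\}.
\end{equation*}
Lemma \ref{likelihood}(i) and Fubini's theorem give $\E_{\sigma_0}\Pi(\mathcal B)\leq Ce^{-2n\eps_n^2}$. So $\Pi(\mathcal B)\leq\frac12e^{-n\eps_n^2}$ with probability tending to one. Integrating over the set in (a) with $\mathcal B$ removed, we find that with probability tending to one
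\begin{equation}
\label{den}
\int R_n\,d\Pi\geq\tfrac12e^{-(1+3C)n\eps_n^2}\geq e^{-C_1n\eps_n^2},
\end{equation}
where $C_1=2+3C$. Take $C_0=C_1+3$.

\emph{The numerator.} Since $\E_{\sigma_0}R_n(\sigma)=1$, condition (b) and Markov's inequality give
\begin{equation}
\label{rest}
\int_{\cX\setminus\mathcal S_n}R_n\,d\Pi\leq e^{-(C_1+2)n\eps_n^2}
\end{equation}
with probability tending to one. Next apply Lemma \ref{likelihood}(ii) to each $A_j$, with $u=(B+1)n\eps_n^2$. Outside an event of probability at most $Ce^{-n\eps_n^2}$, for all $j$,
\begin{equation*}
\log\int_{A_j}R_n\,d\Pi\leq-cn\|\lo_j-\sigma_0\|_X^2+Cn\|\up_j-\lo_j\|_X^2+C(B+1)n\eps_n^2.
\end{equation*}
Suppose that the $j$th bracket has width at most $B\eps_n$, and that $A_j$ contains some $\sigma$ with $\|\sigma-\sigma_0\|_X>M\eps_n$. Then $\|\lo_j-\sigma_0\|_X\geq(M-B)\eps_n$. Summing over these $j$ and using (c), we bound the integral of $R_n$ over $\{\sigma\in\mathcal S_n:\|\sigma-\sigma_0\|_X>M\eps_n\}$ by
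\begin{equation*}
\exp\big(n\eps_n^2\,[B-c(M-B)^2+CB^2+C(B+1)]\big).
\end{equation*}
For large $M$ this is at most $e^{-(C_1+2)n\eps_n^2}$. Together with \eqref{den} and \eqref{rest}, this proves the theorem. The bounds depend on $\sigma_0$ only through the probabilities in (a) and (c), which gives the uniformity.
\end{proof}

In the next two proofs we write $\beta_0=\alpha$ and take $\lambda=\min(\alpha,1)$ when dealing with a ball $\cH$. Constants may then also depend on $\cH$. The members of $\cH$ are bounded, so $\omega_1$ is bounded on $\cH$ by interpolation. Since $\gamma\geq1/\alpha$, it follows that
\begin{equation}
\label{omegasmall}
\sup_{\sigma_0\in\cH}\omega_n(\sigma_0)=o(\eps_n^*).
\end{equation}

For $h=(h_0,\ldots,h_d)\in(0,1]^{1+d}$ define
\begin{equation*}
\tau(h)=\int_0^{h_0}\prod_{l=1}^d\min(1,h_l/\sqrt s)\,ds.
\end{equation*}
This is the order of the time that the graph of $X$ spends in a box with sides $h_l$, once it is there. Take $h_l=h_l(\eps)=\eps^{1/\beta_l}$, and put $h_l=1$ for $l>d$. Splitting the integral at the points $h_l^2$ gives
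\begin{equation*}
\tau\asymp\begin{cases}h_0,&2\alpha\leq\beta_1,\\ h_1\sqrt{h_0},&\beta_1<2\alpha\leq\beta_2,\\ h_1h_2\{1+\log(\min(h_3,\sqrt{h_0})/h_2)\},&\beta_2<2\alpha.\end{cases}
\end{equation*}
Thus $\tau(h(\eps))\asymp\eps^\gamma$ as $\eps\to0$, with an extra factor $\log(1/\eps)$ exactly when $\beta_2<\min(\beta_3,2\alpha)$. In all cases
\begin{equation}
\label{balance}
n(\eps_n^*)^2\,\tau(h(\eps_n^*))\asymp1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{adaptive}]
\emph{Step 1: reduction to prior mass.} Let $\eps_n\to0$ with $n\eps_n^2\to\infty$. Let $\mathcal S_n$ be the set of coefficients defined by configurations of length at most $u=(C_0+1)n\eps_n^2$. By the choice of $\Lambda$, this set has at most $2e^{\Lambda u}$ elements, and its complement has prior mass at most $2e^{-u}$. On $\mathcal S_n$ we have $\omega_n\leq2u/n=o(\eps_n)$. Singletons are brackets of width zero, so (b) and (c) hold.

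Let $\ell(\eps)$ be the smallest length of a configuration whose coefficient satisfies $\|\sigma-\sigma_0\|_X\leq\eps$. A configuration of length $\ell$ has probability at least $\frac12e^{-\Lambda\ell}$. Hence (a) holds as soon as
\begin{equation}
\label{enough}
\pr_{\sigma_0}\big(\ell(\eps_n)\leq n\eps_n^2/(2\Lambda)\big)\to1.
\end{equation}

\emph{Step 2: approximation.} Let $\sigma_0\in\cH$, and fix $r\geq2$ at least as large as all the finite $\beta_l$, $0\leq l\leq d$. Let $S_j$ be the space of series $\sum_kc_kB_{r,\nu^j,k}$ with bounded coefficients, where $\nu^j_l=\lceil j/\beta_l\rceil$. We use the following standard facts; see \cite{schumaker}.
\begin{itemize}
\item The B-splines are non-negative and sum to one, and $S_{j-1}\subset S_j$.
\item The coefficients of an element of $S_j$ are bounded by a constant times its supremum norm.
\item There is $s_j\in S_j$ with $\|s_j-\sigma_0\|_\infty\leq C2^{-j}$. It is obtained by applying a univariate quasi-interpolant in each variable in turn.
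\end{itemize}

Put $F_{-1}=0$. Given $F_{j-1}$, obtain $g_j\in S_j$ by rounding the coefficients of $s_j-F_{j-1}$ to the nearest multiple of $2^{-j}$, and set $F_j=F_{j-1}+g_j$. Then $\|F_j-s_j\|_\infty\leq2^{-j}$. Consequently $\|F_j-\sigma_0\|_\infty\leq C2^{-j}$, and the coefficients of $2^jg_j$ are integers bounded by a constant $Q$ that does not depend on $j$.

Let $\mathcal A_j$ be the set of $k$ for which the closed support of $B_{r,\nu^j,k}$ meets the graph of $X$. The graph is connected and starts at the origin, so $\mathcal A_j$ is a cluster. Dropping the terms of $g_j$ with $k\notin\mathcal A_j$ does not change $g_j$ on the graph, and it leaves a sum of $Q$ layers. Doing this for $j=0,\ldots,J$ gives a configuration whose coefficient is within $C2^{-J}$ of $\sigma_0$ on the graph. Its length is at most
\begin{equation}
\label{length}
C\sum_{j=0}^J\big(1+j+2^{\nu_0^j}+|\mathcal A_j|\big).
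\end{equation}

\emph{Step 3: proof of (ii).} Lemma \ref{cover} gives $\E_{\sigma_0}|\mathcal A_j|\leq C/\tau(h(2^{-j}))$. The same bound holds for $2^{\nu^j_0}$, because $\tau(h)\leq h_0$. These bounds grow geometrically in $j$, as $\gamma>0$. Take the smallest $J$ with $C2^{-J}\leq\eps_n^*$. Then \eqref{length} and \eqref{balance} give
\begin{equation*}
\sup_{\sigma_0\in\cH}\E_{\sigma_0}\ell(\eps_n^*)\leq Cn(\eps_n^*)^2.
\end{equation*}
We may assume $M_n\leq\log n$. By Markov's inequality, \eqref{enough} holds uniformly over $\cH$ for $\eps_n=M_n^{1/2}\eps_n^*$. By \eqref{omegasmall}, $\cH\subset\cX_n$ for large $n$. Theorem \ref{general} now gives the first claim. On the event in that theorem, Minkowski's inequality yields $\|\hat\sigma_n-\sigma_0\|_X\leq M\eps_n+Ke^{-n\eps_n^2}$, which gives the second.

\emph{Step 4: proof of (i).} Fix the path. The image of Lebesgue measure under $t\mapsto(t,X_t)$ is a finite Borel measure. Hence any $\sigma_0\in\cX$ can be approximated in $\|\cdot\|_X$ by Lipschitz functions with values in $[\kappa,K]$. Step 2 applies to each of these, so $\ell(\eps)<\infty$ almost surely for every $\eps>0$. If $\eps_n\to0$ slowly enough, then \eqref{enough} holds and $\omega_n(\sigma_0)\leq\eps_n$. Theorem \ref{general} applies.
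\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $h=h(\eps_n^*)$ and $\tau=\tau(h)$. By \eqref{balance}, $\tau\to0$ and $nh_0\geq n\tau\to\infty$.

\emph{Step 1: hypotheses.} Let $\psi:\R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put
\begin{equation*}
\psi_k(z)=\prod_{l:\beta_l<\infty}\psi(z_l/h_l-k_l),
\end{equation*}
for the finitely many integer vectors $k$ for which $\psi_k$ does not vanish identically on $[0,1]^{1+d}$. These functions have disjoint supports. Let $s=(\kappa+K)/2$, $\delta=\eta\eps_n^*$ and
\begin{equation*}
\sigma_\theta=s+\delta\sum_k\theta_k\psi_k,\qquad\theta_k\in\{-1,1\}.
\end{equation*}
For small $\eta>0$ all $\sigma_\theta$ lie in $\cH$, and $\omega_n(\sigma_\theta)\leq C\delta$. The constants below do not depend on $\eta$.

Let $P$ be the joint law of independent uniform signs $\theta_k$ and of $X\sim\pr_{\sigma_\theta}$. Let $P'$ be the law under which $X\sim\pr_s$ independently of $\theta$. By Lemma \ref{likelihood}(i), the Kullback--Leibler divergence of $P$ from $P'$, restricted to $(\theta,X^{(n)})$, is at most $Cn\delta^2$.

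\emph{Step 2: an observable loss.} For $t$ in the middle third of $[t_{i-1},t_i]$ put
\begin{equation*}
\rho(t,x)=n^{d/2}1\{|x-X_{t_{i-1}}|\leq n^{-1/2},\ |X_{t_i}-X_{t_{i-1}}|\leq n^{-1/2}\},
\end{equation*}
and put $\rho=0$ for all other $t$. By the Markov property and \eqref{gauss}, the conditional density of $X_t$ given $(\theta,X^{(n)})$ is at least $c\rho(t,\cdot)$.

Given an estimator $\hat\sigma$, let $\hat\theta_k$ be the sign $\vartheta$ that minimises the $L_2(\rho)$-distance between $\hat\sigma$ and $s+\delta\vartheta\psi_k$ on the support of $\psi_k$. With $w_k=\int\psi_k^2\rho$, the triangle inequality gives
\begin{equation}
\label{obsloss}
\E_P\|\hat\sigma-\sigma_\theta\|_X^2\geq c\,\E_P\int(\hat\sigma-\sigma_\theta)^2\rho\geq c\delta^2\,\E_P\sum_kw_k1\{\hat\theta_k\neq\theta_k\}.
\end{equation}

\emph{Step 3: the weights.} We have $\sum_kw_k\leq\int\rho\leq C$. By \eqref{gauss}, $\E_P\rho(t,x)\geq c$ if $x\in[0,1]^d$ and $t\geq1/2$ lies in one of the middle thirds. Since $nh_0\to\infty$, this gives $\E_P\sum_kw_k\geq c$.

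Next let $t\leq t'$ lie in the $i$th and $i'$th sampling intervals. We have $\rho(t,x)\leq C\phi_{1/n}(x-X_{t_{i-1}})$. Given $\theta$ and the path up to time $t_{i-1}$, the mean of $\phi_{1/n}(x'-X_{t_{i'-1}})$ is at most $C\phi_{C(i'-i+1)/n}(x'-X_{t_{i-1}})$. Integrate this over those $x'$ with $|x_l'-x_l|\leq h_l$ whenever $\beta_l<\infty$. As $t'-t\leq(i'-i+1)/n$, the result is at most $C\prod_l\min(1,h_l/\sqrt{t'-t})$. Integrating over $x$, $t$ and $t'\in[t,t+h_0]$ yields $\E_P\sum_kw_k^2\leq C\tau$.

Hence there are constants $c_1,c_2,C_2>0$ such that the event
\begin{equation*}
\Gamma=\Big\{\sum_kw_k\geq c_1,\ \sum_kw_k^2\leq C_2\tau\Big\}
\end{equation*}
has $P(\Gamma)\geq c_2$.

\emph{Step 4: information.} Let
\begin{equation*}
E=\Gamma\cap\Big\{\sum_kw_k1\{\hat\theta_k\neq\theta_k\}\leq\frac14\sum_kw_k\Big\}.
\end{equation*}
Under $P'$ the signs are independent of the data, so Hoeffding's inequality gives $P'(E)\leq\exp(-c_1^2/(8C_2\tau))$. By Fano's inequality and \eqref{balance},
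\begin{equation*}
P(E)\leq\frac{Cn\delta^2+\log2}{\log(1/P'(E))}\leq C\eta^2+o(1).
\end{equation*}
Fix $\eta$ so small that $P(E)\leq c_2/2$ for large $n$. Then $P(\Gamma\setminus E)\geq c_2/2$, and the right-hand side of \eqref{obsloss} is at least $c\delta^2$.

Projecting $\hat\sigma$ on $[s-\delta,s+\delta]$ can only decrease the loss, so we may assume that $\|\hat\sigma-\sigma_\theta\|_X\leq2\delta$. The bound on the mean then implies $P(\|\hat\sigma-\sigma_\theta\|_X\geq c\delta)\geq c$.
\end{proof}

\appendix
\section*{Appendix}

We use without comment that $\phi_a\leq(b/a)^{d/2}\phi_b$ for $a\leq b$, and that polynomial factors can be absorbed in a Gaussian density by doubling its variance. For $f\geq0$ put $G_af=\int_0^a\phi_s*f\,ds$. The Hellinger distance is $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$.

Let $\sigma:\R^d\to[\kappa,K]$ be Borel and independent of time, and put $m=\sigma^{-2}$. We quote the following facts from \cite{sc} and \cite{sturm95,sturm96}. The operator $(2m)^{-1}\Delta$ is associated with the form $\frac12\int|\nabla f|^2dx$ on $L_2(m\,dx)$ and generates a conservative Markov semigroup. Its kernel $q_t(x,y)$ with respect to $m(y)dy$ is symmetric, jointly continuous and smooth in $t$. The density $p_t(x,y)=q_t(x,y)m(y)$ satisfies
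\begin{equation}
\label{aronson}
p_t(x,y)\geq c\phi_{ct}(y-x),\qquad|\partial_t^jp_t(x,y)|\leq Ct^{-j}\phi_{Ct}(y-x),\quad j=0,1,2,
\end{equation}
with constants depending only on $d,\kappa,K$. A dot will denote $\partial_t$. The class of these coefficients is invariant under Brownian scaling.

\begin{lemma}
\label{liyau}
For all $t>0$ and all $x,y$,
\begin{equation*}
|\dot p_t(x,y)|\leq Ct^{-1}(1+|x-y|^2/t)\,p_t(x,y).
\end{equation*}
\end{lemma}

\begin{proof}
By scaling we may take $t=1$. By \eqref{aronson} there is a constant $a\geq2$ such that $|\dot p_s|\leq Cs^{-1}p_{as}$ for all $s>0$. Put
\begin{equation*}
N=\lceil1+|x-y|^2\rceil,\qquad s=\frac1{2N(a-1)},\qquad T=1+\frac1{2N}.
\end{equation*}
The semigroup property gives
\begin{equation*}
|\dot p_1(x,y)|=\Big|\int\dot p_s(x,z)p_{1-s}(z,y)dz\Big|\leq CNp_T(x,y).
\end{equation*}
It remains to show that $p_T(x,y)\leq Cp_1(x,y)$.

Let $b=T/N$. Let $x=Z_0,Z_1,\ldots,Z_N=y$ be the bridge with density $\prod_jp_b(z_{j-1},z_j)/p_T(x,y)$, and put $\xi_j=|Z_j-Z_{j-1}|^2/b$. For a small constant $\eta>0$, \eqref{aronson} gives
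\begin{equation*}
\E\exp\Big(\eta\sum_j\xi_j\Big)\leq\frac{C^N\phi_{CT}(y-x)}{p_T(x,y)}\leq e^{CN}.
\end{equation*}
By Jensen's inequality, $\E\xi_j\leq C$ for at least one $j$. Shorten this step to $b'=b-1/(2N)\in[b/2,b]$. The total time becomes one, so by \eqref{aronson} and Jensen's inequality again,
\begin{equation*}
\frac{p_1(x,y)}{p_T(x,y)}=\E\,\frac{p_{b'}(Z_{j-1},Z_j)}{p_b(Z_{j-1},Z_j)}\geq c\,\E e^{-C\xi_j}\geq c.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{freeze}
Let $\sigma\in\cX$. From every starting point $(s,x)$ the equation $dX_t=\sigma(t,X_t)dW_t$ has a weak solution. It is unique in law, strong Markov, and has a transition density $p_\sigma$.

Suppose that $|\sigma(r,z)-\sigma(t,z)|\leq\omega\{(t-r)/(t-s)\}^\lambda$ for all $r\in[s,t]$ and all $z$. Then
\begin{equation}
\label{gauss}
c\phi_{c(t-s)}(y-x)\leq p_\sigma(s,x;t,y)\leq C\phi_{C(t-s)}(y-x),
\end{equation}
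where the constants also depend on an upper bound for $\omega$. If $\omega\leq1$ and $\bar p$ is the density belonging to the time-independent coefficient $\sigma(t,\cdot)$, then
\begin{equation}
\label{logratio}
\Big|\log\frac{p_\sigma(s,x;t,y)}{\bar p_{t-s}(x,y)}\Big|\leq C\omega\Big(1+\frac{|x-y|^2}{t-s}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Weak solutions exist for bounded, measurable, uniformly non-degenerate coefficients \citep[Section 2.6]{krylov}. By scaling take $[s,t]=[0,1]$, and let $X$ be any weak solution started at $x$.

Fix $y$. We have $\frac12\Delta_z\bar p_{1-r}(z,y)=\sigma^{-2}(1,z)\dot{\bar p}_{1-r}(z,y)$, which is bounded for $r$ away from $1$. By elliptic regularity, $(r,z)\mapsto\bar p_{1-r}(z,y)$ is locally in the parabolic Sobolev space $W^{1,2}_{d+1}$. It\^o's formula for such functions \citep[Section 2.10]{krylov} shows that $v_r(y)=\E\,\bar p_{1-r}(X_r,y)$ is locally absolutely continuous in $r\in[0,1)$, with
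\begin{equation}
\label{duhamel}
\partial_rv_r(y)=\E\Big[\Big(\frac{\sigma^2(r,X_r)}{\sigma^2(1,X_r)}-1\Big)\dot{\bar p}_{1-r}(X_r,y)\Big].
\end{equation}
By \eqref{aronson} we can choose a constant $A$ such that $\log(Au^{-d/2}/\bar p_u(z,y))\geq1+c|z-y|^2/u$ for all $u>0$. Lemma \ref{liyau} then gives
\begin{equation*}
|\dot{\bar p}_u|\leq Cu^{-1}\bar p_u\log(Au^{-d/2}/\bar p_u).
\end{equation*}
The right-hand side is a concave function of $\bar p_u$. Applying Jensen's inequality in \eqref{duhamel}, we find that $w(r)=\log(A/v_r(y))$ satisfies
\begin{equation*}
|w'(r)|\leq C\omega(1-r)^{\lambda-1}\big(w(r)+\tfrac d2|\log(1-r)|\big).
\end{equation*}
By Gronwall's inequality, $w(1-)$ exists and, for all $r$,
\begin{equation}
\label{gronwall}
e^{-C\omega}w(0)-C\omega e^{C\omega}\leq w(r)\leq e^{C\omega}(w(0)+C\omega).
\end{equation}
Here $1+c|x-y|^2\leq w(0)\leq C(1+|x-y|^2)$. So the probability densities $v_r$ converge pointwise as $r\uparrow1$ and are dominated by a Gaussian function. They also converge weakly to the law of $X_1$. Their limit is therefore a density of $X_1$, and we take it as $p_\sigma(0,x;1,\cdot)$. Now \eqref{gauss} and \eqref{logratio} follow from \eqref{gronwall}.

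Finally, let $\delta(t)$ be the total variation distance between the time-$t$ marginals of two solutions started at $(s,x)$. Integrating \eqref{duhamel} over $r$ and $y$, and undoing the scaling, gives
\begin{equation*}
\delta(t)\leq C\omega_1(\sigma)\int_s^t(t-r)^{\lambda-1}\delta(r)dr.
\end{equation*}
Hence $\delta=0$. Uniqueness of the marginals from every starting point implies uniqueness in law and the strong Markov property \citep[Section 6.2]{sv}.
\end{proof}

In the next two lemmas $\sigma$ and $\sigma'$ are Borel functions from $\R^d$ to $[\kappa,K]$. Primes refer to $\sigma'$.

\begin{lemma}
\label{helupper}
There are constants $\eta,a_0,C>0$ such that for all $x$,
\begin{equation*}
\int\Big(\sqrt{p_1(x,y)}-\sqrt{p_1'(x,y)}\Big)^2e^{\eta|x-y|^2}dy\leq C\,G_{a_0}(\sigma-\sigma')^2(x).
\end{equation*}
\end{lemma}

\begin{proof}
Put $g=m'-m$, so that $|g|\leq C|\sigma-\sigma'|$. Let $Q_t$ be the operator on $L_2(dx)$ with kernel $q_t$. Its Laplace transform is $(\zeta m-\frac12\Delta)^{-1}$. The resolvent identity therefore reads
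\begin{equation*}
\int_0^t(Q'_s-Q_s)ds=-\int_0^tQ_s\,g\,Q'_{t-s}\,ds.
\end{equation*}
Split the last integral at $s=1/2$, substitute $s\mapsto t-s$ in the second part, and differentiate at $t=1$. This gives
\begin{multline}
\label{perturb}
q_1'(x,y)-q_1(x,y)=-\int g(z)\Big[q_{1/2}(x,z)q'_{1/2}(z,y)\\
+\int_0^{1/2}\big\{q_s(x,z)\dot q'_{1-s}(z,y)+\dot q_{1-s}(x,z)q'_s(z,y)\big\}ds\Big]dz.
\end{multline}
Both sides are continuous, so this holds for all $x,y$.

Let $q^\theta$ and $p^\theta$ belong to $m_\theta=m+\theta g$, $\theta\in[0,1]$. By \eqref{perturb} and scaling, $q_t^\theta$ is Lipschitz in $\theta$ for each $t>0$. By \eqref{aronson} with $j=2$, $\dot q_t^\theta$ is then continuous in $\theta$. Dominated convergence shows that $\partial_\theta q_1^\theta$ equals the right-hand side of \eqref{perturb} with $q^\theta$ in place of both $q$ and $q'$.

In that expression, bound the time derivatives by Lemma \ref{liyau}. Then apply the Cauchy--Schwarz inequality, using
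\begin{equation*}
\int q_s^\theta(x,z)q^\theta_{1-s}(z,y)dz\leq Cq_1^\theta(x,y),
\end{equation*}
and bound the remaining kernels by \eqref{aronson}. Since $\partial_\theta p_1^\theta=g(y)q_1^\theta+m_\theta(y)\partial_\theta q_1^\theta$, we obtain
\begin{equation*}
\frac{(\partial_\theta p_1^\theta)^2}{p_1^\theta}(x,y)\leq Cg(y)^2\phi_C(y-x)+C\int_0^1\!\!\int g(z)^2\phi_{Cs}(z-x)\phi_{C(1-s)}(y-z)\,dz\,ds.
\end{equation*}
The right-hand side also bounds $(\sqrt{p_1}-\sqrt{p'_1})^2$, which is at most $\frac14\int_0^1(\partial_\theta p_1^\theta)^2/p_1^\theta\,d\theta$. Multiply by $e^{\eta|x-y|^2}\leq e^{2\eta|x-z|^2+2\eta|z-y|^2}$, with $\eta$ small, and integrate over $y$.
\end{proof}

\begin{lemma}
\label{hellower}
Put $H(x)=H(p_1(x,\cdot),p_1'(x,\cdot))$. For every $a\geq1$ there are constants $a'$ and $C$, depending also on $a$, such that everywhere
\begin{equation*}
\phi_a*(\sigma-\sigma')^2\leq C\,\phi_{a'}*H^2.
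\end{equation*}
\end{lemma}

\begin{proof}
By translation it suffices to work at the origin. Let $a_0$ be the constant of Lemma \ref{helupper} for the interval $[\kappa^2/K,K^2/\kappa]$ in place of $[\kappa,K]$. We may assume $a\geq1+a_0$. Put $v=\sigma'/\sigma$ and $\bar v=\int v\phi_a$. We bound $v-\bar v$ and $\bar v-1$ in turn.

\emph{The oscillation of $v$.} Let $D(x,y)=\sqrt{p_1(x,y)}-\sqrt{p_1'(x,y)}$. Then
\begin{equation*}
\sigma'(y)D(x,y)=v(y)\sqrt{q_1(x,y)}-\sqrt{q_1'(x,y)}.
\end{equation*}
Both $q_1$ and $q_1'$ are symmetric, so
\begin{equation}
\label{detailed}
(v(y)-v(x))\sqrt{q_1(x,y)}=\sigma'(y)D(x,y)-\sigma'(x)D(y,x).
\end{equation}
By \eqref{aronson}, choose a constant $b>0$ such that $\phi_b(y-x)\leq Cq_1(x,y)e^{-|x-y|^2}$. For $u\geq1$ we have $\phi_u(x)e^{-|x-y|^2}\leq C\min\{\phi_{2u}(x),\phi_{2u}(y)\}$. So \eqref{detailed} implies
\begin{equation*}
\iint(v(y)-v(x))^2\phi_u(x)\phi_b(y-x)\,dx\,dy\leq C\int H^2\phi_{2u}.
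\end{equation*}
Let $Z_0,\ldots,Z_k$ be a random walk with initial density $\phi_{2a}$ and step density $\phi_b$, where $k=\lceil4a/b\rceil$. Applying the last bound to each step gives $\E(v(Z_k)-v(Z_0))^2\leq C\int H^2\phi_{a'}$ with $a'=2(2a+kb)$. As $\phi_a(x)\phi_a(y)\leq C\phi_{2a}(x)\phi_{kb}(y-x)$, we conclude that
\begin{equation}
\label{osc}
\int(v-\bar v)^2\phi_a\leq C\int H^2\phi_{a'}.
\end{equation}

\emph{The level of $v$.} The coefficient $\sigma'/\bar v$ takes values in $[\kappa^2/K,K^2/\kappa]$. Its time-one density is $p'_t$ with $t=\bar v^{-2}$. Since $|\sigma-\sigma'/\bar v|\leq C|v-\bar v|$, Lemma \ref{helupper} and the triangle inequality give
\begin{equation*}
H^2(p'_t(x,\cdot),p'_1(x,\cdot))\leq2H^2(x)+C\,G_{a_0}(v-\bar v)^2(x).
\end{equation*}
By It\^o's formula, the means of $|y-x|^2$ under $p'_t(x,\cdot)$ and $p'_1(x,\cdot)$ differ by at least $d\kappa^2|t-1|$. The fourth moments are bounded. By the Cauchy--Schwarz inequality, the left-hand side above is thus at least $c(\bar v-1)^2$. Integrating against $\phi_1(x)$ and using $a\geq1+a_0$, we get
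\begin{equation*}
(\bar v-1)^2\leq C\int H^2\phi_1+C\int(v-\bar v)^2\phi_a.
\end{equation*}
Combine this with \eqref{osc} and $|\sigma-\sigma'|\leq K|v-1|$.
\end{proof}

\begin{lemma}
\label{likelihood}
Let $\omega\leq1$, and let $\cX_\omega=\{\sigma\in\cX:\omega_n(\sigma)\leq\omega\}$. Suppose $\sigma_0\in\cX_\omega$ and $u\geq1+n\omega^2$.
\begin{enumerate}[(i)]
\item If $\sigma\in\cX_\omega$, then with $\pr_{\sigma_0}$-probability at least $1-Ce^{-u}$,
\begin{equation*}
-\log R_n(\sigma)\leq C(n\|\sigma-\sigma_0\|_X^2+u).
\end{equation*}
Moreover, $-\E_{\sigma_0}\log R_n(\sigma)\leq Cn(\|\sigma-\sigma_0\|_\infty^2+\omega^2)$.
\item If $\lo,\up\in\cX_\omega$ and $A\subset\cX_\omega\cap[\lo,\up]$ is measurable, then with $\pr_{\sigma_0}$-probability at least $1-Ce^{-u}$,
\begin{equation*}
\log\int_AR_n\,d\Pi\leq-cn\|\lo-\sigma_0\|_X^2+C(n\|\up-\lo\|_X^2+u).
\end{equation*}
\end{enumerate}
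\end{lemma}

\begin{proof}
Multiply time by $n$ and space by $\sqrt n$, so that the observations become $X_1,\ldots,X_n$. Let $(\cF_t)$ be the filtration of $X$. Write $g_i=g(i,\cdot)$ and
\begin{equation*}
U(g)=\int_0^ng(t,X_t)^2dt,
\end{equation*}
which equals $n\|g\|_X^2$ in the original units. Let $p_{\sigma,i}$ be the transition density from time $i-1$ to time $i$, started at $X_{i-1}$.

By \eqref{gauss} and the Chapman--Kolmogorov equation, whenever $t-s\leq k$,
\begin{equation}
\label{kstep}
c_k\phi_{c(t-s)}(y-x)\leq p_{\sigma_0}(s,x;t,y)\leq C_k\phi_{C(t-s)}(y-x),
\end{equation}
where $c$ and $C$ do not depend on $k$.

Let $\sigma\in\cX_\omega$, and let $\bar p_{\sigma,i}$ be the time-one density of the frozen coefficient $\sigma_i$, started at $X_{i-1}$. We have $(\sqrt p-\sqrt{\bar p})^2\leq\max(p,\bar p)\log^2(p/\bar p)$. So \eqref{gauss} and \eqref{logratio} give, after decreasing $\eta$ if necessary,
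\begin{equation}
\label{freezeH}
\int(\sqrt{p_{\sigma,i}}-\sqrt{\bar p_{\sigma,i}})^2e^{\eta|y-X_{i-1}|^2}dy\leq C\omega^2.
\end{equation}
Combining this with Lemma \ref{helupper}, we obtain for $\sigma,\sigma'\in\cX_\omega$
\begin{equation}
\label{onestep}
\int(\sqrt{p_{\sigma,i}}-\sqrt{p_{\sigma',i}})^2e^{\eta|y-X_{i-1}|^2}dy\leq CG_{a_0}(\sigma_i-\sigma'_i)^2(X_{i-1})+C\omega^2.
\end{equation}

\emph{Step 1: summing along the path.} For non-negative random variables, write $S\preceq T$ if
\begin{equation*}
\pr_{\sigma_0}(S>C(T+u))\leq Ce^{-u}\quad\text{for all }u\geq1+n\omega^2.
\end{equation*}
This relation is transitive, and it absorbs additive errors of order $1+n\omega^2$. In particular, we may drop a bounded number of bounded terms from a sum. We do so whenever an index would leave the range $[0,n]$.

Let $Y_i\in[0,1]$ be $\cF_{i+k}$-measurable, with $k$ bounded by a constant, and put $\hat Y_i=\E(Y_i|\cF_i)$. Then $\E(e^{Y_i}|\cF_i)\leq e^{2\hat Y_i}$ and $\E(e^{-Y_i}|\cF_i)\leq e^{-\hat Y_i/2}$. Along each residue class modulo $k$, the variables $\exp\sum(Y_i-2\hat Y_i)$ and $\exp\sum(\hat Y_i/2-Y_i)$ therefore have mean at most one. By Markov's inequality,
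\begin{equation}
\label{compare}
\sum Y_i\preceq\sum\hat Y_i\preceq\sum Y_i.
\end{equation}
The same holds if the $Y_i$ are bounded by any constant.

Let $g$ be a difference of two members of $\cX_\omega$. Then $|g(t,\cdot)-g_i|\leq2k\omega$ for $|t-i|\leq k$. For suitable constants $a$ and $k$,
\begin{equation}
\label{chainA}
\sum_iG_{a_0}g_i^2(X_{i-1})\preceq\sum_i\phi_a*g_i^2(X_{i-2})\preceq\sum_i\int_{i+k-1}^{i+k}g_i^2(X_t)dt\preceq U(g).
\end{equation}
The first step uses \eqref{compare} and the upper bound in \eqref{kstep}. The second uses \eqref{compare} and the lower bound in \eqref{kstep}, with $ck\geq a$.

Now take $g=\sigma-\sigma_0$ with $\sigma\in\cX_\omega$. Let $H_i(\cdot)$ be the function in Lemma \ref{hellower} for the pair $\sigma(i,\cdot),\sigma_0(i,\cdot)$. For suitable constants $a$, $a'$ and $k$, chosen in this order,
\begin{align}
U(g)&\preceq\sum_i\int_{i-1}^ig_i^2(X_t)dt\preceq\sum_i\phi_a*g_i^2(X_{i-2})\preceq\sum_i\phi_a*g_{i+k+1}^2(X_{i-2})\notag\\
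&\preceq\sum_i\phi_{a'}*H_{i+k+1}^2(X_{i-2})\preceq\sum_iH_{i+k+1}^2(X_{i+k})\preceq\sum_iH^2(p_{\sigma,i},p_{\sigma_0,i}).\label{chainB}
\end{align}
The first and third steps use the time regularity of $g$. The second and fifth use \eqref{kstep} and \eqref{compare}, with $ck\geq a'$. The fourth is Lemma \ref{hellower}, and the last is \eqref{freezeH}.

\emph{Step 2: proof of (i).} For $s\in(0,1]$ and $r>0$,
\begin{equation*}
r^{1+s}-(1+s)r+s\leq C(\sqrt r-1)^2\max(1,r)^s.
\end{equation*}
Take $r=p_{\sigma_0,i}/p_{\sigma,i}$. By \eqref{gauss}, $r\leq Ce^{C|y-X_{i-1}|^2}$, so $\max(1,r)^s\leq Ce^{\eta|y-X_{i-1}|^2}$ for a small constant $s$. Integrating against $p_{\sigma,i}$ and using \eqref{onestep}, we get
\begin{equation*}
\int p_{\sigma_0,i}\Big(\frac{p_{\sigma_0,i}}{p_{\sigma,i}}\Big)^s\leq\exp\big(CG_{a_0}g_i^2(X_{i-1})+C\omega^2\big),\qquad g=\sigma-\sigma_0.
\end{equation*}
Hence
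\begin{equation*}
R_n(\sigma)^{-s}\exp\Big(-C\sum_iG_{a_0}g_i^2(X_{i-1})-Cn\omega^2\Big)
\end{equation*}
has mean at most one. Markov's inequality and \eqref{chainA} give the first claim. Jensen's inequality gives the second.

\emph{Step 3: proof of (ii).} We may assume $\Pi(A)>0$. Following \cite{walker}, write
\begin{equation*}
R_A:=\frac1{\Pi(A)}\int_AR_n\,d\Pi=\prod_{i=1}^n\frac{\pi_i(X_i)}{p_{\sigma_0,i}(X_i)}.
\end{equation*}
Here $\pi_i$ is the mixture of the densities $p_{\sigma,i}$ under the posterior given $X_1,\ldots,X_{i-1}$, for the prior conditioned on $A$. Since $\int\sqrt{pp'}=1-H^2(p,p')/2$, the variable
\begin{equation*}
R_A^{1/2}\exp\Big(\frac12\sum_iH^2(\pi_i,p_{\sigma_0,i})\Big)
\end{equation*}
has mean at most one.

Put $f=\up-\lo$. Every $\sigma\in A$ satisfies $|\sigma-\lo|\leq f$. By \eqref{onestep} and the convexity of $H^2$,
\begin{equation*}
H^2(\pi_i,p_{\lo,i})\leq CG_{a_0}f_i^2(X_{i-1})+C\omega^2.
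\end{equation*}
Also $H^2(\pi_i,p_{\sigma_0,i})\geq\frac12H^2(p_{\lo,i},p_{\sigma_0,i})-H^2(\pi_i,p_{\lo,i})$. So with probability at least $1-e^{-u}$,
\begin{equation*}
\log R_A\leq2u-\frac12\sum_iH^2(p_{\lo,i},p_{\sigma_0,i})+C\sum_iG_{a_0}f_i^2(X_{i-1})+Cn\omega^2.
\end{equation*}
Apply \eqref{chainB} to the first sum and \eqref{chainA} to the second, and use $\Pi(A)\leq1$.
\end{proof}

\begin{lemma}
\label{cover}
Let $\sigma_0\in\cX$ and $h\in(0,1]^{1+d}$. Let $N(h)$ be the number of cells $\prod_l[k_lh_l,(k_l+1)h_l]$, $k\in\Z^{1+d}$, that meet the graph $\{(t,X_t):t\in[0,1]\}$. Then $\E_{\sigma_0}N(h)\leq C/\tau(h)$, where $C$ also depends on an upper bound for $\omega_1(\sigma_0)$.
\end{lemma}

\begin{proof}
Extend $X$ to $[0,2]$ by setting $\sigma_0(t,\cdot)=\sigma_0(1,\cdot)$ for $t>1$. For a cell $Q$, let $T_Q$ be the first time that $(t,X_t)$ lies in $Q$, and let $Q^*$ be the union of $Q$ and its neighbours.

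Suppose $T_Q\leq1$ and $0<s\leq h_0$. By the strong Markov property and \eqref{gauss}, the conditional probability that the graph is in $Q^*$ at time $T_Q+s$ is at least $c\prod_{l\geq1}\min(1,h_l/\sqrt s)$. Hence
\begin{equation*}
c\,\tau(h)\,\pr_{\sigma_0}(T_Q\leq1)\leq\E_{\sigma_0}\int_0^21\{(t,X_t)\in Q^*\}dt.
\end{equation*}
Each point lies in at most $4^{1+d}$ of the sets $Q^*$. Summing over $Q$ completes the proof.
\end{proof}

\end{document}
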